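# AN ENTROPY BOUND FOR THE ITERATIVE SOLUTION OF QUASI COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study quasi complementarity problems

$$u-m(u)\ge 0,\qquad T(u)\ge 0,\qquad (u-m(u),T(u))=0$$

that can be written as the optimality equation of a terminating Markov control problem or turn-based game. Let $\Lambda\ge1$ be a known bound for the relative entropy of the controlled trajectories with respect to a given reference chain. With one player, only one optimal policy has to obey this bound. We prove that a smoothed Newton method reaches accuracy $\varepsilon$ after $O(\Lambda\log(\Lambda R/\varepsilon))$ linear systems, where $R$ bounds the rewards accumulated along the reference chain. There is no further dependence on the dimension or the contraction factor. For small $\varepsilon$, this order is optimal among deterministic methods that access the linear part of the problem only through linear solves. For discounted impulse control, the bound is proportional to the expected number of impulses, up to logarithms.

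**KEY WORDS AND PHRASES.** Quasi complementarity problem, impulse control, stochastic game, relative entropy, Newton's method.

**2020 AMS SUBJECT CLASSIFICATION CODE.** 90C33, 65K15, 90C40, 91A15.

## 1. INTRODUCTION.

Complementarity problems whose obstacle depends on the solution arise when the quasi variational inequalities of impulse control [1] are discretized. The splitting methods of Mangasarian [2] and Ahn [3] have counterparts for such problems, due to Pang [4] and Noor [5]. Their analysis majorizes the iteration entrywise by a non-negative matrix of spectral radius less than one. If this radius is $1-1/H$, the estimate requires about $H$ iterations for each digit, and $H$ grows as the mesh is refined. Moreover, an obstacle that commutes with the addition of constants has no such majorant. The obstacle of impulse control is of this kind.

Several other approaches are known. Hanouzet and Joly [6] proved geometric convergence of an iteration that solves a complete obstacle problem at each step. Policy iteration [7,8] solves only linear systems, but its general complexity bounds grow with $H$, see [9]. Even for a fixed obstacle, its iteration count can grow under mesh refinement [10]. For a fixed obstacle and a symmetric M-matrix of order $n$, Vladu [11] obtained a bound of about $n^{1/3}$ linear systems, and Chen, Peng and Wang [12] treated graph Laplacians in nearly linear time. For differential games with controlled drift and no obstacle, Ito, Reisinger and Zhang [13] proved superlinear convergence in function space.

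In this paper, we regard the majorizing matrix as a Markov chain that dominates every linearization of the problem, and we replace domination by a bound on relative entropy. Theorem 4.1 shows that this entropy controls the number of linear systems needed. It applies to terminating systems in which every row is a maximum or a minimum of substochastic affine functions. The applications include piecewise affine obstacles under Noor's condition, discounted impulse control, and impulse control against an opponent who acts on the drift. Theorem 4.2 gives a matching lower bound for deterministic methods based on linear solves.

The ingredients have several sources. Exponential smoothing of complementarity conditions appears in Chen and Mangasarian [14], and entropy costs on transition probabilities appear in Todorov [15]. Cen et al. [16] proved local quadratic convergence of smoothed policy iteration for one player, with constants depending on the discount factor. Our main step is a norm in which the constants are absolute, even for two players. It uses the variance identity of Sobel [17], exploited by Azar, Munos and Kappen [18]. It is a discrete relative of the BMO estimates of Kazamaki [19] and Tevzadze [20]. The lower bound uses a resisting oracle in the sense of [21].

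Section 2 states the problem and defines its entropy. Section 3 gives the algorithms, and Section 4 contains the upper and lower bounds.

## 2. PRELIMINARIES AND BASIC RESULTS.

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\sigma$ for the spectral radius, and $\mathbf 1$ for the vector of ones. Inequalities, products and functions of vectors are taken componentwise, and a dot denotes the scalar product.

Let $T(u)=(I-S)u-f$ with $S\ge0$, and let $m_i(u)=\max_{j\in J_i}(u_j-k_{ij})$. The quasi complementarity problem then becomes

$$u_i=\max\Big\{f_i+(Su)_i,\ \max_{j\in J_i}(u_j-k_{ij})\Big\}.\tag{2.1}$$

This is the discrete impulse control problem. At state $i$, one either collects $f_i$ and moves according to $S$, or pays $k_{ij}$ and jumps to $j$. An empty $J_i$ means that row $i$ has no obstacle.

We work with a more general equation. Adjoin a terminal state $0$ to the states $1,\dots,n$, and put $u_0=0$ for each $u\in\mathbb R^n$. An *action* is a pair $(r,p)$, where $r\in\mathbb R$ and $p$ is a probability vector on $\{0,\dots,n\}$. Given non-empty compact convex sets $A_i$ of actions and signs $s_i=\pm1$, consider

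$$u=F(u),\qquad F_i(u)=s_i\max_{(r,p)\in A_i}s_i(r+p\cdot u).\tag{2.2}$$

We speak of max rows and min rows according to the sign. Rows with a single action count as max rows. A finite set of actions can be replaced by its convex hull without changing $F$.

A *policy* selects one action $(r_i,p_i)$ in every row. It determines a vector $r$ and a substochastic $n\times n$ matrix $P$. Unless stated otherwise, we assume that (2.2) is *terminating*, that is, $\sigma(P)<1$ for every policy. The *value* of a policy is $(I-P)^{-1}r$. We put

$$\|f\|_P=\|(I-P)^{-1}|f|\,\|.$$

This is the expected sum of $|f|$ along the chain, maximized over starting states.

Let $\mathrm{KL}(p\|p')=\sum_{j=0}^np_j\log(p_j/p'_j)$. Fix a *reference policy*, with rows $\bar p_i$ and matrix $\bar P$, such that $\mathrm{KL}(p\|\bar p_i)$ is finite on $A_i$. For any policy, let $\kappa_i=\mathrm{KL}(p_i\|\bar p_i)$. Then $((I-P)^{-1}\kappa)_i$ is the relative entropy of the whole trajectory started at $i$. Write $\kappa=\kappa^++\kappa^-$, with the two parts supported on the max rows and the min rows respectively.

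**Definition 2.1.** Equation (2.2) has *entropy at most* $\Lambda$, where $\Lambda\ge1$, if the following conditions hold.

(i) Every policy satisfies $\|\kappa^-\|_P\le\Lambda$.

(ii) Every choice of actions in the min rows has a completion to a policy that satisfies $\|\kappa^+\|_P\le\Lambda$ and whose value is componentwise largest among all completions.

Both conditions hold if $\|\kappa\|_P\le\Lambda$ for all policies. If there are no min rows, they ask only for one optimal policy with this property.

For two policies and a vector $e$, define vectors of variances and squared Hellinger distances by

$$V_P(e)=P(e^2)-(Pe)^2,\qquad h(P,P')_i=\sum_{j=0}^n\Big(\sqrt{p_{ij}}-\sqrt{p'_{ij}}\Big)^2 .$$

We write $V_p(e)$ and $h(p,p')$ for a single row. The next lemma is standard. Part (iii) is a form of Csiszár's inequality [22].

**Lemma 2.1.** Let $\tau>0$.

(i) $h(p,p')\le \mathrm{KL}(p\|p')\le\sum_j(p_j-p_j')^2/p_j'$.

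(ii) $p'\cdot e-\tau \mathrm{KL}(p'\|p)\le\tau\log\sum_{j=0}^n p_j\exp(e_j/\tau)$. If $\|e\|\le\tau/2$, the right side is at most $p\cdot e+V_p(e)/\tau$.

(iii) If $(r,p)$ maximizes $\Phi(r,p)=r+p\cdot u-\tau \mathrm{KL}(p\|\bar p)$ over a convex set on which $\Phi$ is finite, then every $(r',p')$ in that set satisfies

$$\Phi(r,p)\ge\Phi(r',p')+\tau \mathrm{KL}(p'\|p).$$

PROOF. For (i), apply $\log x\le x-1$ to $\sqrt{p_j'/p_j}$ and to $p_j/p_j'$. For (ii), use Jensen's inequality and then $\exp x\le1+x+x^2$, valid for $|x|\le1$, with $x=(e_j-p\cdot e)/\tau$.

For (iii), let $(r_t,p_t)=(1-t)(r,p)+t(r',p')$. Direct calculation gives

$$\Phi(r_t,p_t)=(1-t)\big[\Phi(r,p)+\tau \mathrm{KL}(p\|p_t)\big]+t\big[\Phi(r',p')+\tau \mathrm{KL}(p'\|p_t)\big].$$

The left side is at most $\Phi(r,p)$. Drop the term $\mathrm{KL}(p\|p_t)$, divide by $t$ and let $t\downarrow0$. ∎

In estimating the entropy, we may use a reference row that does not come from an action. Indeed, replace it by the row of an action with least relative entropy with respect to it. By (iii) with zero rewards and $u=0$, no $\kappa_i$ increases.

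If $\bar p=\sum_a\omega_ap_a$ is a mixture with positive weights, then $\bar p\ge\omega_ap_a$. Convexity therefore gives, for any other mixture,

$$\mathrm{KL}\Big(\sum_a\lambda_ap_a\,\Big\|\,\bar p\Big)\le\sum_a\lambda_a\log(1/\omega_a).\tag{2.3}$$

Thus each use of action $a$ costs at most $\log(1/\omega_a)$. For $H\ge2$, an action of weight at least $1-1/H$ costs at most $2/H$.

**Special Cases 2.1.**

(1) Suppose that $|p_j-\bar p_{ij}|\le\theta\bar p_{ij}$ for all actions in $A_i$ and all $j\ge0$, and that $\|\mathbf 1\|_P\le H$ for all policies. By Lemma 2.1(i), we may take $\Lambda=\max(1,\theta^2H)$. This remains bounded for $\theta$ of order $H^{-1/2}$. In contrast, if $\bar P$ has row sums $1-1/H$, the majorant $(1+\theta)\bar P$ has spectral radius below one only for $\theta<1/(H-1)$.

(2) Noor [5] considers $T(u)=Mu+q$ on the moving box $m(u)+[0,b]$, with $|m(u)-m(v)|\le N|u-v|$. For a positive diagonal matrix $E$, this problem is equivalent to

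$$u=\max\{w,m(u)\},\qquad w=\min\{y,m(u)+b\},\qquad y=(I-EM)u-Eq .$$

His condition for the unrelaxed Jacobi iteration is $\sigma(2N+|I-EM|)<1$. After a diagonal scaling, it gives $\|N\|\le1/2$ and $\|I-EM\|\le1-1/H$ for some $H\ge2$.

Suppose that each $m_i$ is given as a maximum of at most $D$ minima, each taken over at most $D$ of its affine pieces. Introduce an unknown for every intermediate expression. Introduce also the negative of every unknown, so that all coefficients become non-negative. The result is a terminating equation (2.2).

Give weight $1/H$ to each choice leading to $m$, and use uniform weights inside $m$. Under any policy, the expected number of passages through the displayed equations is at most $H$. The expected number of passages through $m$ is at most $2$. By (2.3), we may take $\Lambda=4+2\log(HD^2)$.

## 3. ALGORITHMS.

For $\tau\ge0$, define

$$F_i^\tau(u)=s_i\max_{(r,p)\in A_i}\big[s_i(r+p\cdot u)-\tau \mathrm{KL}(p\|\bar p_i)\big].\tag{3.1}$$

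For $\tau>0$, each maximizer is unique by Lemma 2.1(iii). We call the resulting policy the one *selected at* $(u,\tau)$. It satisfies

$$F^\tau(u)=r+Pu-\tau(\kappa^+-\kappa^-).$$

By compactness and uniqueness, it depends continuously on $(u,\tau)$. Hence $F^\tau(u)$ is continuously differentiable for $\tau>0$, with partial derivatives $P$ and $-(\kappa^+-\kappa^-)$.

**Lemma 3.1.** Each $F^\tau$ has a unique fixed point $z(\tau)$. In particular, (2.2) has the unique solution $u^*=z(0)$. If the entropy is at most $\Lambda$, then for $\tau>0$ the policy selected at $(z(\tau),\tau)$ satisfies $\|\kappa\|_P\le3\Lambda$, and

$$\|z(\tau)-z(\tau')\|\le3\Lambda|\tau-\tau'|\qquad(\tau,\tau'\ge0).\tag{3.2}$$

PROOF. Choose a policy maximizing the sum of the entries of $w=(I-P)^{-1}\mathbf 1$. If an action in $A_i$ had $1+p\cdot w>w_i$, switching to it would increase this sum. Thus $Pw\le w-\mathbf 1$ for every policy. It follows that the maps $F^\tau$ are contractions, with a common constant, in the norm $\max_i|u_i|/w_i$. Their fixed points are therefore unique and continuous in $\tau\ge0$.

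Fix $\tau>0$. Let $(r,P)$ be selected at $(z,\tau)$, where $z=z(\tau)$, and let $v$ be its value. Then

$$z=v-\tau(I-P)^{-1}(\kappa^+-\kappa^-).$$

Keep its actions in the min rows, and let $(\hat r,\hat P)$ be the completion given by Definition 2.1(ii). Row by row, (3.1) gives $z\ge\hat r+\hat Pz-\tau\hat\kappa^+$. The completion has value at least $v$, so $z\ge v-\tau\Lambda\mathbf 1$. Consequently,

$$(I-P)^{-1}\kappa^+\le\Lambda\mathbf 1+(I-P)^{-1}\kappa^-\le2\Lambda\mathbf 1 .$$

This proves $\|\kappa\|_P\le3\Lambda$. The implicit function theorem gives $z'(\tau)=-(I-P)^{-1}(\kappa^+-\kappa^-)$, and (3.2) follows. ∎

**Lemma 3.2.** Let $0<\tau'\le\tau$ and $\|e\|\le\tau/4$. Let $P$ and $P'$ be selected at $(u,\tau)$ and $(u+e,\tau')$, and let $\kappa'$ belong to $P'$. Put $\Delta=F^{\tau'}(u+e)-F^\tau(u)$. Then

$$\tau'h(P,P')\le|\Delta-Pe|\le(\tau-\tau')\kappa'+V_P(e)/\tau .\tag{3.3}$$

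If $\tau'=\tau$, then also

$$|\Delta-P'e|\le4V_P(e)/\tau .\tag{3.4}$$

PROOF. Changing the signs of $u$, $e$ and the rewards turns a min row into a max row. We may thus consider a max row $i$, with selected probability vectors $p$ and $p'$. Lemma 2.1(iii), applied at each of the two points, yields

$$p\cdot e+\tau'\mathrm{KL}(p\|p')\le\Delta_i\le p'\cdot e-\tau \mathrm{KL}(p'\|p)+(\tau-\tau')\kappa_i' .$$

Parts (i) and (ii) of that lemma now give (3.3).

If $\tau'=\tau$, put $a=(p'-p)\cdot e$. The same inequalities show that $|\Delta_i-p'\cdot e|\le a$ and $\tau \mathrm{KL}(p'\|p)\le a$. Lemma 2.1(ii) with $\tau/2$ in place of $\tau$ gives $a\le a/2+2V_p(e)/\tau$. This proves (3.4). ∎

Let $\bar r_i=\max_{(r,p)\in A_i}|r|$, and choose $R>0$ with $R\ge\|\bar r\|_{\bar P}$. One linear system suffices to compute such an $R$.

**ALGORITHM 3.1.** Given $\Lambda$ and $R$, put

$$u^0=0,\qquad \tau_k=10^6R\,(1-10^{-7}/\Lambda)^k .$$

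For $k=0,1,2,\dots$, find the policy $(r,P)$ selected at $(u^k,\tau_k)$ and solve

$$(I-P)u^{k+1}=r-\tau_k(\kappa^+-\kappa^-).\tag{3.5}$$

Equation (3.5) is one Newton step for $u=F^{\tau_k}(u)$. The selection consists of $n$ independent convex programs, one for each row. If the actions of a row lead with certainty to distinct states $j_a$, with rewards $r_a$ and reference weights $\omega_a$, the selected probabilities are simply proportional to $\omega_a\exp(s_i(r_a+u_{j_a})/\tau)$.

**ALGORITHM 3.2 (Impulse control).** Suppose that $S\mathbf 1\le(1-1/H)\mathbf 1$ and $|J_i|\le D$, where $H\ge2$ and $D\ge1$. Write (2.1) as

$$u_i=\max\Big\{y_i,\ \max_{j\in J_i}(w_j-k_{ij})\Big\},\qquad y=f+Su,\qquad w=u .\tag{3.6}$$

Give each impulse the reference weight $1/(DH)$, give the remaining weight to $y_i$, and apply the steps of Algorithm 3.1.

System (3.6) need not be terminating, since impulses can form cycles. However, every selected policy gives positive probability to $y_i$, so all the linear systems are nonsingular. After $y$ and $w$ are eliminated, each has a matrix $I-\Theta S-\Pi$. Here the diagonal matrix $\Theta$ contains the continuation probabilities, and $\Pi$ contains the impulse probabilities.

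## 4. CONVERGENCE ANALYSIS.

We measure errors in the norm

$$[e]_P=\|e-Pe\|_P .$$

By Lemma 3.2, the linearization error in each row is bounded by a variance. The next lemma shows that summing these variances along the chain introduces no factor depending on its lifetime.

**Lemma 4.1.** For every policy and every vector $e$,

$$\|e\|\le[e]_P,\qquad \|V_P(e)\|_P\le2\|e\|\,[e]_P .$$

PROOF. Let $f=e-Pe$. The first inequality follows from $e=(I-P)^{-1}f$. For the second, apply the non-negative matrix $(I-P)^{-1}$ to

$$V_P(e)=P(e^2)-(e-f)^2\le-(I-P)(e^2)+2\|e\|\,|f| .\qquad∎$$

We call two policies *close* if $h=h(P,P')$ satisfies $\min(\|h\|_P,\|h\|_{P'})\le1/30$.

**Lemma 4.2.** For any two policies and any vector $f$,

$$\|f\|_{P'}\le(2+10\|h\|_{P'})\,\|f\|_P .\tag{4.1}$$

If the policies are close, then $\|f\|_{P'}\le3\|f\|_P$ and $[e]_{P'}\le10[e]_P$ for all $f$ and $e$.

PROOF. In a fixed row, put $d_j=\sqrt{p_j'}-\sqrt{p_j}$, so that $p_j'-p_j=2\sqrt{p_j}\,d_j+d_j^2$. For any vector $w$, multiply by $w_j-p\cdot w$ and sum over $j\ge0$. The Cauchy–Schwarz inequality gives

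$$|(P'-P)w|\le2\sqrt{hV_P(w)}+h\max_{0\le j,l\le n}|w_j-w_l| .\tag{4.2}$$

To prove (4.1), we may assume that $f\ge0$ and $\|f\|_P=1$. Put $g=(I-P)^{-1}f$ and $w=4g-g^2$. Then $0\le g\le\mathbf 1$, $0\le w\le3\cdot\mathbf 1$, and

$$w-Pw=4f-2gf+f^2+V_P(g)\ge2f+V_P(g).$$

The function $4x-x^2$ is $4$-Lipschitz on $[0,1]$, so $V_P(w)\le16V_P(g)$. By (4.2),

$$|(P'-P)w|\le8\sqrt{hV_P(g)}+3h\le V_P(g)+19h .$$

Hence $2f\le(I-P')w+19h$. Applying $(I-P')^{-1}$ proves (4.1).

Now let the policies be close. Taking $f=h$ in (4.1), with the policies interchanged if necessary, shows that both norms of $h$ are at most $1/10$. This gives the factor $3$.

Finally, let $[e]_P=1$. Then $\|e\|\le1$, and (4.2) gives

$$|e-P'e|\le|e-Pe|+V_P(e)+3h .$$

By Lemma 4.1, $[e]_{P'}\le3(1+2)+3/10<10$. ∎

**Lemma 4.3.** Let $f,f'\ge0$ and $g=f+f'+V_P(e)/\tau$. Suppose that

$$|e-Pe|\le g,\qquad h(P,P')\le2g/\tau,\qquad \max\{\|e\|,\|f\|_P,\|f'\|_{P'}\}\le\mu\le\tau/1000 .$$

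Then $P$ and $P'$ are close, and $[e]_P\le4\mu$.

PROOF. Put $X=\|g\|_P$, so that $[e]_P\le X$ and $\|h\|_P\le2X/\tau$. Lemma 4.1 and (4.1), with the policies interchanged, give

$$X\le\mu+(2+20X/\tau)\mu+2\mu X/\tau\le3\mu+0.022X .$$

Thus $X\le4\mu$ and $\|h\|_P\le8\mu/\tau<1/30$. ∎

We can now prove the main result.

**THEOREM 4.1.** Let (2.2) be terminating and have entropy at most $\Lambda$. Then Algorithm 3.1 satisfies

$$\|u^k-u^*\|\le4\Lambda\tau_k\qquad(k\ge0).$$

In particular, for $0<\varepsilon\le R$, it reaches accuracy $\varepsilon$ after at most

$$\big\lceil10^7\Lambda\log(4\cdot10^6\Lambda R/\varepsilon)\big\rceil\tag{4.3}$$

linear systems.

If $\bar H\ge\|\mathbf 1\|_{\bar P}$, every matrix in (3.5) satisfies $\|(I-P)^{-1}\|\le96\Lambda\bar H$. All these conclusions remain valid if system $k$ is solved with a residual of norm at most $10^{-9}\tau_k/(\Lambda\bar H)$.

PROOF. Put $z^k=z(\tau_k)$, and let $P_k$ be selected at $(z^k,\tau_k)$. We show by induction that

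$$[u^k-z^k]_{P_k}\le10^{-4}\tau_k .\tag{4.4}$$

The error estimate then follows from Lemma 4.1 and (3.2).

*The starting point.* Write $z=z^0$ and $\tau=\tau_0$. In every row, and for either sign,

$$\pm z_i\le\bar r_i+\tau\log\sum_{j=0}^n\bar p_{ij}\exp(\pm z_j/\tau).$$

For the sign $s_i$, this follows from Lemma 2.1(ii). For the opposite sign, insert the reference action in (3.1) and use Jensen's inequality. Thus $x=\exp(\pm z/\tau)$ satisfies

$$(I-\bar P)(x-\mathbf 1)\le\big(\mathbf 1-\exp(-\bar r/\tau)\big)x\le\bar r\,\|x\|/\tau .$$

It follows that $\|x\|\le1+10^{-6}\|x\|$, and hence $\|z\|\le2R$.

Parts (iii), (i) and (ii) of Lemma 2.1 now give

$$-\bar r_i+\tau h(\bar P,P_0)_i\le s_i(z-\bar Pz)_i\le\bar r_i+V_{\bar P}(z)_i/\tau .$$

Apply Lemma 4.3 to $\bar P$ and $P_0$, with $e=z$, $f=2\bar r$, $f'=0$ and $\mu=2R$. The two policies are close, and $[z]_{\bar P}\le8R$. By Lemma 4.2, $[z]_{P_0}\le80R$. This proves (4.4) for $k=0$.

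*The Newton step.* Assume (4.4). Write $\tau=\tau_k$ and $e=u^k-z^k$, and let $P$ be selected at $(u^k,\tau)$. Lemma 4.1 gives

$$\|V_{P_k}(e)\|_{P_k}\le2\cdot10^{-8}\tau^2 .$$

By (3.3), $h(P_k,P)\le V_{P_k}(e)/\tau^2$, so $P$ and $P_k$ are close.

Lemmas 2.1(i) and 3.1 show that $\|h(P_k,\bar P)\|_{P_k}\le3\Lambda$. Therefore, by Lemma 4.2,

$$\|(I-P)^{-1}\|=\|\mathbf 1\|_P\le3(2+30\Lambda)\bar H\le96\Lambda\bar H .$$

In particular, the permitted residual $\zeta$ satisfies $\|\zeta\|_P\le10^{-7}\tau$.

Subtracting $(I-P)z^k$ from both sides of the linear system, we obtain

$$(I-P)(u^{k+1}-z^k)=F^\tau(u^k)-F^\tau(z^k)-Pe+\zeta .$$

By (3.4) and Lemma 4.2,

$$[u^{k+1}-z^k]_P\le3\cdot4\cdot2\cdot10^{-8}\tau+10^{-7}\tau=3.4\cdot10^{-7}\tau .$$

A further use of Lemma 4.2 yields

$$[u^{k+1}-z^k]_{P_k}\le3.4\cdot10^{-6}\tau .\tag{4.5}$$

*The change of parameter.* Now put $e=z^{k+1}-z^k$ and $f'=(\tau_k-\tau_{k+1})\kappa'$, where $\kappa'$ belongs to $P_{k+1}$. By Lemma 3.1, both $\|e\|$ and $\|f'\|_{P_{k+1}}$ are at most $\mu=3\cdot10^{-7}\tau$.

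Since $z^k$ and $z^{k+1}$ are fixed points, (3.3) holds with $\Delta=e$. Hence Lemma 4.3 applies to $P_k$ and $P_{k+1}$ with $f=0$. These policies are close, and $[e]_{P_k}\le1.2\cdot10^{-6}\tau$. Together with (4.5), this gives

$$[u^{k+1}-z^{k+1}]_{P_{k+1}}\le10\,(3.4+1.2)\cdot10^{-6}\tau_k\le10^{-4}\tau_{k+1},$$

which completes the induction. ∎

**Corollary 4.1.** In (2.1), let $S\ge0$, $S\mathbf 1\le(1-1/H)\mathbf 1$ and $|J_i|\le D$, where $H\ge2$ and $D\ge1$. Let $\beta>0$ satisfy $\|f\|\le\beta$ and $0<k_{ij}\le\beta$. Then (2.1) has a unique solution $u^*$.

Let $K$ bound the expected number of impulses, from every starting state, under some rule that attains the maxima in (2.1) at $u^*$. The choice $K=2H\beta/\min k_{ij}$ is always admissible. Then the conclusions of Theorem 4.1 hold for Algorithm 3.2 with

$$\Lambda=2+K\log(DH),\qquad R=4H\beta,\qquad \bar H=5H .$$

PROOF. The right side of (2.1) maps the cube $\|u\|\le H\beta$ continuously into itself, so a solution exists. Let $u^*$ be any solution. A rule attaining the maxima has no cycle of impulses, because the costs are positive. It therefore terminates and has value $u^*$. Its expected running reward is at most $H\beta$, while $u^*\ge(I-S)^{-1}f\ge-H\beta\mathbf 1$. This justifies the stated choice of $K$.

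For the analysis only, replace $w=u$ in (3.6) by

$$w=(1-\eta)u+\eta u^*,\qquad 0<\eta<1 .\tag{4.6}$$

The new system is terminating. It has the same solution, and the same rule is optimal. In expectation, this rule makes at most $K$ impulses and at most $H$ continuation steps. By (2.3), its entropy is at most $K\log(DH)+2$.

Under the reference policy, the expected numbers of visits to the rows of $y$, $u$ and $w$ are at most $H$, $2H$ and $3$. The stated $R$ and $\bar H$ are thus admissible for small $\eta$, and Theorem 4.1 applies with constants independent of $\eta$.

For fixed residuals, each iterate depends continuously on $\eta$, including at $\eta=0$, since the selected linear systems are nonsingular there. Letting $\eta\downarrow0$ proves the estimates. With $K=2H\beta/\min k_{ij}$, the same sequence converges to every solution, so the solution is unique. ∎

**Remark 4.1.** Let $P\ge0$ satisfy $\sigma(P)<1$, and let $\Gamma$ bound the row and column sums of $(I-P)^{-1}$. By [23, Theorem 2], a randomized algorithm solves a system with matrix $I-P$ to expected relative Euclidean residual $\delta$ in time $(n+\operatorname{nnz}P)^{1+o(1)}\operatorname{polylog}(\Gamma/\delta)$. In our iteration, the residual of $u^k$ in (3.5) is at most $2\cdot10^{-4}\tau_k$, by (4.4). It is therefore enough to take $\Gamma$ and $1/\delta$ polynomial in $n\Lambda H$. With unit-cost arithmetic, exponentials and logarithms, each step of Algorithm 3.2 takes almost linear expected time in the size of the data, up to a factor $\operatorname{polylog}(\Lambda H)$.

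The next application has an operator $T$ that is neither convex nor concave. Consider the periodic grid of mesh $1/\ell$ in the $d$-dimensional unit cube. Let $\Delta_\ell$ be the standard discrete Laplacian and $\nabla_\ell$ the central difference gradient. Define

$$T(u)_i=\alpha u_i-(\Delta_\ell u)_i-\max_{(\varphi,b)\in U_i^+}\big(\varphi+b\cdot(\nabla_\ell u)_i\big)-\min_{(\varphi,b)\in U_i^-}\big(\varphi+b\cdot(\nabla_\ell u)_i\big).$$

Here $\alpha>0$, and the sets $U_i^\pm$ are non-empty and compact, with $|\varphi|\le1$ and $\|b\|_2\le L$.

**Corollary 4.2.** Let $m$ be an impulse obstacle with $0<k_0\le k_{ij}\le k_1$. Suppose that $\ell\ge\max(2,L)$ and $H=1+2d\ell^2/\alpha\ge2$. Then the quasi complementarity problem for $T$ and $m$ has a unique solution, and the bound (4.3) holds with

$$\Lambda=2+\frac{2L^2}{\alpha}+\frac{6}{\alpha k_0}\log(\ell^dH),\qquad R=2Hk_1+\frac3\alpha .$$

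Thus $O(\log\ell\cdot\log(\ell/\varepsilon))$ linear systems suffice for $\varepsilon\le1$ and fixed $d,\alpha,L,k_0,k_1$.

PROOF. Use (3.6) with $D=\ell^d$, replacing the equation for $y$ by $y=(y^++y^-)/2$. Here $y_i^+$ is a max row and $y_i^-$ is a min row. Their action sets are generated by the pairs $(\varphi,b)\in U_i^\pm$ as follows. The reward is $2\varphi/(\alpha H)$, the two neighbours in direction $j$ have probabilities $(\ell^2\pm\ell b_j)/(\alpha H)$, and the terminal state has probability $1/H$. Then $T(u)=\alpha H(u-y)$.

Take the reference rows obtained from $b=0$, as explained after Lemma 2.1. By Lemma 2.1(i), a visit to a row of $y^\pm$ costs at most $2L^2/(\alpha H)$. These rows thus contribute at most $2L^2/\alpha$ under every policy.

A solution $u^*$ exists as in Corollary 4.1. Inspection of its largest and smallest components gives $\|u^*\|\le2/\alpha$. Introduce (4.6). Under any policy, the running rewards and the rewards $\eta u^*$ each have expected absolute total at most $2/\alpha$.

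Against fixed actions in the min rows, a policy without impulses obtains at least $-2/\alpha$ from each row of $u$. A best completion therefore makes at most $6/(\alpha k_0)$ impulses in expectation. By (2.3), Definition 2.1 holds with the stated $\Lambda$. The bound for $R$, the limit $\eta\downarrow0$ and uniqueness follow as in Corollary 4.1. ∎

We finally show that the dependence on the entropy is necessary. Suppose that a method knows all the data except a matrix $S\ge0$ with $\|S\|<1$. In one *solve*, it chooses any vector $c$ and any matrix $B$ with $\|B\|\le1$, and receives the solution of

$$\chi=S(B\chi+c).\tag{4.7}$$

All other computation is free. Taking $B=0$ gives a product with $S$. Taking $B=(I-\Pi)^{-1}\Theta$ solves a system with matrix $I-\Theta S-\Pi$. In both classes below, a step of our algorithms is therefore one solve.

**THEOREM 4.2.** Let $K\ge2$ and $t\ge0$ be integers. Each of the following classes contains a family of problems, differing only in $S$, such that every deterministic method using at most $t$ solves has error at least $4^{-(3t+1)/K}$ on some member.

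(a) Impulse control problems as in Corollary 4.1, with $H=D=K$, $\beta=2$ and at most $K$ expected impulses.

(b) Terminating equations (2.2) with entropy at most $K$ and $R=2$, where $S$ consists of the rows having a single action and is zero elsewhere.

PROOF. Put $\gamma=1-1/K$ and $\nu=2K(t+1)$. We first define a function $g$, a vector $a^\circ$ and two sets $\Omega_\pm$.

In case (a), let $g(a)=\max(a_1,\dots,a_K)$ and $a^\circ=(-1+2/K)\mathbf 1$. Put

$$\Omega_+=\{a:\|a\|\le1,\ g(a)=1\},\qquad\Omega_-=\{a^\circ\}.$$

Note that $a^\circ$ is the average of the $K$ vectors having one entry $1$ and all other entries $-1$.

In case (b), let $g(a)=\max\{\min(a_1,a_2),\min(a_3,a_4)\}$ and $a^\circ=0$. Put

$$\Omega_\pm=\{a:\|a\|\le1,\ g(a)=\pm1\}.$$

Here $\Omega_+$ contains $\pm(1,1,-1,-1)$, and $\Omega_-$ contains $\pm(1,-1,1,-1)$.

In both cases, each $\Omega_\pm$ is star-shaped, hence connected, and its convex hull contains $a^\circ$. The function $g$ takes a constant value $g_\pm$ on $\Omega_\pm$, and $g_+-g_-\ge2\gamma$.

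*The family.* There are layers of unknowns $y^0,\dots,y^{t+1}\in\mathbb R^\nu$. For $l\ge1$, each $y_i^l$ has its own vector $x_i^l$ of arguments for $g$. The equations are

$$y^0=\xi^0,\qquad x_i^l=\frac\gamma\nu\sum_{j=1}^\nu(\mathbf 1+\xi_j^{l-1}a_i^l)\,y_j^{l-1},\qquad y_i^l=g(x_i^l)-\frac1K .\tag{4.8}$$

The parameters satisfy $\|a_i^l\|\le1$, $\|\xi^l\|\le1$ and $\xi^l\cdot\mathbf 1=0$. The vector $\xi^0\in\{\pm1\}^\nu$ is fixed. The middle equations define $S$, whose nonzero rows are non-negative and have sum $\gamma$. By induction on the layer, the solution has norm at most one.

In case (a), the last equations describe impulses of cost $1/K$. We give those rows the continuation reward $-2$, which is never optimal. In case (b), we add unknowns for the two inner minima and use uniform reference weights. Under every policy, the expected number of passages through $g$ is at most $1/(1-\gamma)=K$. In case (b), each passage costs each player at most $\log2$. The problems therefore belong to the stated classes.

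*The answers.* Before solve $l$, suppose that $\xi^0,\dots,\xi^{l-1}$ and $a^1,\dots,a^{l-1}$ have been fixed. Let $S(a)$ be the matrix with these parameters, with $a^l=a$, and with $a^{l'}=0$ for $l'>l$. For the current query $(B,c)$, let $\chi(a)$ solve (4.7) with $S(a)$, and put $\psi(a)=B\chi(a)+c$. We also write $a^\circ$ for the array whose blocks all equal $a^\circ$.

Consider the vectors in $[-1,1]^\nu$ that are orthogonal to $\mathbf 1$, to the $y^l$-block of $\psi(a^\circ)$, and to the $y^l$-blocks of the vectors $\psi$ from all earlier solves. Let $\xi^l$ be an extreme point of this polytope. There are at most $t+1$ equations, so at least $\nu-t-1$ entries of $\xi^l$ equal $\pm1$. Hence

$$\sum_j|\xi_j^l|\ge\gamma\nu .$$

The vector $(S(a)-S(a^\circ))\psi(a)$ is a scalar multiple of $a-a^\circ$, placed in the $x^l$-block. Denoting the scalar by $\theta(a)$, we obtain

$$\psi(a)-\psi(a^\circ)=\theta(a)\,B\,(I-S(a^\circ)B)^{-1}(a-a^\circ).$$

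The scalar product of $\xi^l$ with the $y^l$-block of $\psi(a)$ thus equals $\theta(a)\phi(a-a^\circ)$, for a fixed linear functional $\phi$.

Require $a_i\in\Omega_+$ when $\xi_i^l\ge0$, and $a_i\in\Omega_-$ otherwise. The resulting product set is connected, and its convex hull contains $a^\circ$. It therefore contains a point with $\phi(a-a^\circ)=0$. Fix this point as $a^l$, and answer $\chi(a^l)$.

This answer remains correct after all later choices. Indeed, the terms subsequently added to $S$ involve only scalar products with $\xi^{l'}$ for $l'\ge l$. By construction, all of these vanish on $\psi(a^l)$. In particular, after $t$ solves, every choice of $a^{t+1}$ is consistent with the answers.

*The error.* At the solution of (4.8), put $\mu_l=\xi^l\cdot y^l/\nu$, so that $\mu_0=1$. The function $g$ commutes with the addition of constants and with multiplication by non-negative numbers. Using $\xi^l\cdot\mathbf 1=0$, we find for $1\le l\le t$ that

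$$\mu_l=\gamma\mu_{l-1}\,\frac{g_+-g_-}{2\nu}\sum_j|\xi_j^l|\ge\gamma^3\mu_{l-1}.$$

Choose all entries of $a^{t+1}$ equal to $1$, or all equal to $-1$. The two solutions differ by $2\gamma\mu_t$ in the $x^{t+1}$-block, while the method gives the same output for both. For one of them, its error is at least $\gamma^{3t+1}$. Since $\gamma^K\ge1/4$, the theorem follows. ∎

**Remark 4.2.** For $\varepsilon\le1/(2K)$, Theorems 4.1 and 4.2 show that class (b) requires $\Theta(K\log(1/\varepsilon))$ solves in the worst case over all dimensions. For class (a), the upper and lower bounds differ by a factor $O(\log K)$. The lower bound does not apply to methods that read individual entries of $S$, such as projected Gauss–Seidel.

## CONCLUSION.

For terminating equations of the form (2.2), the number of linear systems needed for each digit is governed by the relative entropy of the controlled trajectories. This quantity is logarithmic for piecewise affine obstacles under the classical majorant condition, and it remains small for problems that have no contracting majorant. Our numerical constants are very large, and a practical method would reduce $\tau$ adaptively. General rows that are neither convex nor concave, and games in which neither player satisfies the uniform bound of Definition 2.1(i), are not covered.
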